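# On the consistency of Subagging Boosted Probit Model Trees: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qin and Huang (2023) introduced the bagging-boosting classifier SBPMT and deduced its consistency from the theorem of Bartlett and Traskin on AdaBoost. We give a short proof that uses no theorem about boosting. Its main tool is one identity: an exact line search lowers the square of the exponential risk by the square of the edge. This identity (1) reduces the optimization analysis to a convexity inequality at a single round, and (2) converts exponential risk into classification error. We also prove the denseness condition on which the original deduction depends. The result holds for every distribution, any number of subsamples, and any number of rounds $T_n\to\infty$ with $T_n=o(n/\ln n)$.

**Keywords:** Subagging · AdaBoost · Probit Model Tree · Universal consistency · Exponential risk

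## 1 Introduction

Bagging and boosting are two standard ways of combining classifiers. Bagging takes a vote among classifiers trained on resampled data. Boosting, as in AdaBoost (Freund and Schapire, 1997), adds classifiers one at a time so as to lower a loss. The SBPMT algorithm of Qin and Huang (2023) does both. It runs AdaBoost on several subsamples, with Probit Model Trees (PMTs) as base classifiers, and returns the majority vote.

Their Theorem 2 states that PMTs have finite VC-dimension and that SBPMT is consistent when AdaBoost is stopped after $T_n=O(n^\nu)$ rounds, $\nu<1$. The difficulty lies in the consistency of AdaBoost, which they cite. The steps of AdaBoost are not bounded in advance, and its loss need not have a minimizer. Nevertheless, its progress must be controlled uniformly over samples.

We obtain this control as follows. The squared edges of all rounds add up to at most 2. Since the harmonic series diverges, some round $t$ has an edge much smaller than $1/\sqrt t$. If the loss is still well above that of a competitor, the coefficients used so far have total size $O(\sqrt t)$. Convexity at that one round then gives a contradiction. The argument does not distinguish between zero and positive Bayes risk.

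Section 2 reviews related work. Sections 3 and 4 define PMTs and SBPMT. Section 5 derives the theorem from four lemmas, and Section 6 discusses its scope. The lemmas are proved in Appendices A–D. The only results we quote are Sauer's bound for half-spaces, the VC inequality and the functional monotone class theorem.

## 2 Related works on the consistency of boosting

Bartlett and Traskin (2006) proved that AdaBoost with early stopping is consistent under a denseness hypothesis, provided that the Bayes risk is positive. This is the version quoted by Qin and Huang. Positivity keeps the loss away from zero and thereby controls the steps. Bartlett and Traskin (2007) removed it, using clipping, a sequence of reference functions, and a convergence theorem adapted from Bickel et al. (2006).

The simplest proof we know is that of Schapire and Freund (2012, Chapter 12). It assumes denseness and rests on the convergence rate of Mukherjee et al. (2013). That rate is proved in four stages: a relative entropy bound on the edge, a comparison of the loss decrease with the step length, an invariant linking suboptimality to $\ell_1$ size, and the solution of a recursion. The passage from exponential risk to classification error is a separate argument, going back to Zhang (2004).

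We keep from these works the division into an optimization step and a statistical step, together with the use of clipping and VC counting. The four stages are replaced by one application of convexity, with no invariant or recursion. The passage to classification error comes from the same identity, so the minimizer of the exponential risk is never computed. No sequence of reference functions has to be tuned.

The identity is the familiar formula for the normalizer of AdaBoost, squared and written without normalization. In this form it resembles the Pythagorean identity of projection pursuit, and our choice of a good round is the device used by Jones (1987) in that setting. Temlyakov (2012) treats related greedy methods for convex functions. The observation that excess error leaves an edge to exploit is familiar from agnostic boosting (Kalai and Kanade, 2009). Denseness results for boosting appear in Lugosi and Vayatis (2004), and approximation through cosines in Hornik et al. (1989). The voting argument is that of Biau et al. (2008).

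## 3 Probit Model Tree

Let $g(v)=1$ for $v>0$ and $g(v)=-1$ otherwise. An *affine classifier* on $\mathbb R^p$ is a map $x\mapsto g(\beta^Tx+b)$.

A PMT is a binary tree in which each inner node compares a coordinate with a threshold and each leaf carries a probit model. A probit model predicts through an affine classifier. Fix $l\ge0$ and let $\mathcal H$ be the set of classifiers given by such trees of depth at most $l$. As in Qin and Huang's proof, the leaves range over all affine classifiers. In particular, $\mathcal H$ contains every affine classifier.

## 4 Subagging Boosted Probit Model Trees (SBPMT)

The data are $n$ independent copies of a pair $(X,Y)\in\mathbb R^p\times\{-1,1\}$ with law $P$. Fix $\alpha\in(0,1]$ and put $m=\lfloor\alpha n\rfloor$. For a subsample of size $m$, let $P_m$ be its empirical law, and let $R_m(f)=E_{P_m}e^{-Yf(X)}$.

> **Algorithm 1 (SBPMT).** For $k=1,\dots,M$:
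>
> (a) Draw $m$ distinct indices, independently of the data, and set $f_0=0$.
>
> (b) For $t=1,\dots,T$, choose $(a_t,h_t)\in\mathbb R\times\mathcal H$ to minimize $R_m(f_{t-1}+ah)$, and set $f_t=f_{t-1}+\kappa a_th_t$.
>
> (c) Set $f^{(k)}=f_T$.
>
> **Result:** the classifier $F=g\big(\sum_{k=1}^M g(f^{(k)})\big)$.

With $\kappa=1$, step (b) is AdaBoost as defined for the consistency theorem in Section 5.1 of Qin and Huang. Their displayed weight update multiplies the weights of misclassified points by $e^{a_t}$ rather than $e^{2a_t}$, which amounts to $\kappa=1/2$. We cover both by allowing any $\kappa\in[1/2,1]$.

Ties are broken by any measurable rule. The minimum in (b) exists unless some $h\in\mathcal H\cup(-\mathcal H)$ classifies the whole subsample correctly. In this *exceptional case* AdaBoost stops and returns $h$, which we record as $f_T=Th$.

## 5 Theoretical analysis of SBPMT

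### 5.1 Setup and notation

Let $\eta(x)=P(Y=1\mid X=x)$. A classifier $G$ has risk $L(G)=P(G(X)\ne Y)$. The Bayes classifier is $g^*=g(2\eta-1)$, and $L^*=L(g^*)$. Conditioning on $X$ gives
$$
L(G)-L^*=E\big[\,|2\eta(X)-1|\;I(G(X)\ne g^*(X))\big].\tag{1}
$$

For a law $Q$ and bounded Borel functions $u$ and $h$, define the exponential risk and the *edge* by
$$
R_Q(u)=E_Q\,e^{-Yu(X)},\qquad \gamma_Q(u,h)=E_Q\big[Yh(X)e^{-Yu(X)}\big].
$$
We write $R,\gamma$ when $Q=P$, and $R_m,\gamma_m$ when $Q=P_m$. Let $R^*$ be the infimum of $R$ over bounded Borel functions. Then $0\le R^*\le R(0)=1$.

If $h$ takes values in $\{-1,1\}$, then $R_Q(u+ah)=A_+e^{-a}+A_-e^{a}$, where $A_\pm=E_Q[e^{-Yu}I(Yh=\pm1)]$. The sum of $A_+$ and $A_-$ is $R_Q(u)$, their difference is $\gamma_Q(u,h)$, and the infimum over $a$ is $2\sqrt{A_+A_-}$. Hence
$$
\boxed{\ \inf_{a\in\mathbb R}R_Q(u+ah)^2=R_Q(u)^2-\gamma_Q(u,h)^2.\ }\tag{2}
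$$

### 5.2 Consistency of SBPMT

The first two lemmas hold for every subsample. They apply (2) with $Q=P_m$ and $Q=P$, respectively.

**Lemma 1.** *Let $f$ be a finite linear combination of members of $\mathcal H$, and let $\lambda$ be the sum of the absolute values of its coefficients. Then*
$$
R_m(f_T)\le R_m(f)+\frac{\sqrt{2\lambda+2}}{(\ln(T+1))^{1/4}}.
$$

**Lemma 2.** *Let $f$ be a bounded Borel function and let $\Delta\in[0,1]$. If $P(Yf(X)\le\theta)\le P_m(Yf(X)\le\theta)+\Delta$ for all $\theta\in\mathbb R$, then*
$$
\big(L(g(f))-L^*\big)^2\le3\big(R_m(f)-R^*+2\sqrt\Delta\big).
$$

The other two lemmas say that $\mathcal H$ is neither too large nor too small. Define
$$
\Delta_{m,T}=\sup_{f,\theta}\big|P(Yf(X)\le\theta)-P_m(Yf(X)\le\theta)\big|,
$$
where $\theta\in\mathbb R$ and $f$ ranges over linear combinations of $T$ members of $\mathcal H$.

**Lemma 3.** *The class $\mathcal H$ has finite VC-dimension. For an i.i.d. sample of size $m$ and $d=2^{l+1}(p+1)$,*
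$$
E\Delta_{m,T}\le\sqrt{8(d+3)\,T\ln(m+1)/m}.
$$

**Lemma 4.** *For every $P$, $\ \inf\{R(f):f\in\operatorname{span}\mathcal H\}=R^*$.*

**Theorem 1 (Consistency of SBPMT).** *We have $d_{VC}(\mathcal H)<\infty$. Suppose that $T=T_n\to\infty$ and $T_n\ln n/n\to0$; the second condition holds whenever $T_n=O(n^\nu)$ with $\nu<1$. Then, for every $P$ and every $M\ge1$, fixed or depending on $n$,*
$$
E\,L(F)\to L^*\qquad(n\to\infty).
$$

*Proof.* The first claim is part of Lemma 3. Put $\varepsilon_k=L(g(f^{(k)}))-L^*$. Wherever $F$ differs from $g^*$, at least half of the voters do too. So (1) gives
$$
L(F)-L^*\le\frac2M\sum_{k=1}^M\varepsilon_k.
$$

Fix $f\in\operatorname{span}\mathcal H$, with $\lambda$ as in Lemma 1. On the $k$-th subsample, Lemmas 1 and 2 give
$$
\varepsilon_k^2\le3\Big(R_m(f)-R^*+\frac{\sqrt{2\lambda+2}}{(\ln(T+1))^{1/4}}+2\sqrt{\Delta_{m,T}}\Big).\tag{3}
$$
Each subsample is an i.i.d. sample from $P$, so $ER_m(f)=R(f)$. By Jensen's inequality,
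$$
\big(EL(F)-L^*\big)^2\le12\Big(R(f)-R^*+\frac{\sqrt{2\lambda+2}}{(\ln(T+1))^{1/4}}+2\sqrt{E\Delta_{m,T}}\Big).
$$
By Lemma 3, the right side tends to $12(R(f)-R^*)$ as $n\to\infty$. By Lemma 4, this limit can be made arbitrarily small by the choice of $f$. ∎

**Remark.**

1. For fixed $M$, the convergence also holds almost surely. Changing one observation moves $R_m(f)$ and $\Delta_{m,T}$ by $O(1/m)$. The bounded differences inequality and the Borel–Cantelli lemma therefore give $R_m(f)\to R(f)$ and $\Delta_{m,T}\to0$ almost surely, and (3) applies.
2. One may replace $\mathcal H$ by any suitably measurable class of finite VC-dimension $d$, such as a subclass of PMTs, provided that the conclusion of Lemma 4 is assumed. This is the denseness hypothesis of Bartlett and Traskin. Sauer's lemma then supplies the first count in Appendix C, and nothing else changes. Taking $M=\alpha=\kappa=1$ gives the consistency of AdaBoost itself.

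## 6 Discussion

Theorem 1 contains Theorem 2 of Qin and Huang. It needs neither $L^*>0$ nor a denseness assumption, both of which are hypotheses of the result they cite. The condition $T_n\to\infty$ is also a hypothesis of that result. For the VC-dimension, they compare $\mathcal H$ with the union of the class of decision trees and the class of affine classifiers. A PMT generally lies in neither class, so we count directly. Their finite-sample bounds are separate statements and are not treated here.

Both their theorem and ours concern AdaBoost with minimization over $\mathcal H$. Their software instead fits each tree by CART, followed by $B$ steps of ProbitBoost. With $l,B,M$ fixed, that procedure is not consistent for all distributions in all dimensions.

To see this, note that each fitted leaf uses at most $B$ coordinates. On $\{-1,1\}^p$, every boosted sum is therefore a polynomial of degree at most $l+B$. These polynomials form a space of dimension $D\le(p+1)^{l+B}$. By fact (i) of Appendix C, the vote can produce at most $(2^p+1)^{M(D+1)}$ labelings of the cube, which is less than $2^{2^p}$ for large $p$. Let $X$ be uniform on the cube, and let $Y$ follow a missing labeling, flipped with probability $1/4$. Then (1) gives $L(F)-L^*\ge2^{-p-1}$ for every $n$ and $T$.

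Finally, the short proof has a cost in rate. The bound in Lemma 1 decays logarithmically in $T$, whereas that of Mukherjee et al. decays polynomially. Consistency requires only that the bound tend to zero uniformly over samples.

## Appendix A. Lemma 1 proof

In the exceptional case, $R_m(f_T)=e^{-T}\le(\ln(T+1))^{-1/4}$, and we are done. Otherwise put $r_t=R_m(f_t)$ and $\Gamma_t=\max_{h\in\mathcal H}|\gamma_m(f_{t-1},h)|$. By (2), the maximum is attained at $h_t$.

The function $\psi(a)=R_m(f_{t-1}+ah_t)$ is positive, satisfies $\psi''=\psi$, and has its minimum at $a_t$. Therefore
$$
r_t^2\le r_{t-1}^2-\kappa\Gamma_t^2,\qquad
\Gamma_t=|\psi'(0)|=\Big|\int_0^{a_t}\psi\Big|\ge|\kappa a_t|\,r_t.\tag{4}
$$
The first inequality follows from (2) and the convexity of $\psi^2$. The second holds because $\psi\ge\psi(\kappa a_t)=r_t$ between $0$ and $\kappa a_t$.

Since $r_0=1$, summing the first inequality gives $\sum_{t\le T}\Gamma_t^2\le2$. As $\sum_{t\le T}1/t\ge\ln(T+1)$, there is a round $t\le T$ with
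$$
t\,\Gamma_t^2\le2/\ln(T+1).
$$

Let $\delta=r_T-R_m(f)$, which we may assume positive. Then $\delta\le r_s\le1$ for all $s\le T$. By (4) and the Cauchy–Schwarz inequality, $\sum_{s<t}|\kappa a_s|\le\sqrt{2t}/\delta$. Convexity of the exponential, followed by linearity of the edge in its second argument, now gives
$$
\delta\le R_m(f_{t-1})-R_m(f)\le\gamma_m(f_{t-1},f-f_{t-1})
\le\Gamma_t\Big(\lambda+\frac{\sqrt{2t}}{\delta}\Big).
$$
Hence $\delta^2\le(\lambda+1)\sqrt{2t}\,\Gamma_t\le(2\lambda+2)/\sqrt{\ln(T+1)}$. ∎

## Appendix B. Lemma 2 proof

Let $\varepsilon=L(g(f))-L^*$. For $c>0$, let $u$ be $f$ clipped to $[-c,c]$, so that $g(u)=g(f)$. Set
$$
v(X)=E[Ye^{-Yu(X)}\mid X]=\eta e^{-u}-(1-\eta)e^{u}.
$$
If $u\le0$ and $\eta>1/2$, then $v\ge2\eta-1>0$. If $u>0$ and $\eta\le1/2$, then $v\le2\eta-1\le0$. So (1) gives $\varepsilon\le E|v|=\gamma(u,g(v))$.

Applying (2) with $h=g(v)$ yields $(R^*)^2\le R(u)^2-\varepsilon^2$. Since $R^*,\varepsilon\le1$, we have $(R^*+\varepsilon^2/3)^2\le(R^*)^2+\varepsilon^2\le R(u)^2$. Thus
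$$
R^*+\frac{\varepsilon^2}{3}\le R(u)=e^{-c}+\int_{-c}^{c}e^{-\theta}P(Yf\le\theta)\,d\theta
\le e^{-c}+R_m(f)+e^{c}\Delta.
$$
The last step uses the hypothesis and $R_m(f)=\int_{\mathbb R}e^{-\theta}P_m(Yf\le\theta)\,d\theta$. Finally, $\inf_{c>0}(e^{-c}+e^c\Delta)=2\sqrt\Delta$. ∎

## Appendix C. Lemma 3 proof

We use two textbook facts (Devroye and Lugosi, 2001, Chapters 3 and 4).

(i) Affine classifiers on $\mathbb R^q$ label any $N$ points in at most $(N+1)^{q+1}$ ways.

(ii) If a class of sets picks out at most $S$ subsets from any $m$ points, then $E\sup_A|P(A)-P_m(A)|\le\sqrt{8\ln(2S)/m}$.

By duplicating leaves, every PMT can be written as a complete tree of depth $l$. Its output is then a fixed Boolean function of fewer than $2^{l+1}$ affine classifiers, one for each node. By (i), $\mathcal H$ labels $N$ points in at most $(N+1)^d$ ways. This is less than $2^N$ for large $N$, so $d_{VC}(\mathcal H)<\infty$.

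Given $m$ points $(x_i,y_i)$, there are thus at most $(m+1)^{dT}$ possibilities for the list of vectors $z_i=y_i(h_1(x_i),\dots,h_T(x_i))$. For each list, (i) allows at most $(m+1)^{T+1}$ sets of the form $\{i:\langle a,z_i\rangle\le\theta\}$. So (ii) applies to the sets $\{yf(x)\le\theta\}$ with $2S\le(m+1)^{(d+3)T}$. ∎

## Appendix D. Lemma 4 proof

Call a set of functions *closed* if it contains the pointwise limits of its uniformly bounded sequences. We use the functional monotone class theorem (Dellacherie and Meyer, 1978, Chapter I): if a closed vector space of bounded functions contains the constants and a family stable under products, then it contains every bounded function measurable for the $\sigma$-field generated by that family.

Let $V=\operatorname{span}\mathcal H$, and let $W$ be the smallest closed set containing $V$. Then $W$ is a vector space. Indeed, for scalars $a,b$, the closed set $\{u:au+bv\in W\}$ contains $V$, and hence $W$. This holds first for $v\in V$, and consequently for $v\in W$.

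The space $V$ contains the constants and the indicators $I(\beta^Tx>s)$. Approximating the cosine by step functions shows that $W$ contains every function $\cos(\beta^Tx+b)$. The span of these functions is stable under products. It generates the Borel $\sigma$-field, because $x_j=\lim_k k\sin(x_j/k)$. Hence $W$ contains all bounded Borel functions.

By dominated convergence, the set of bounded Borel $u$ with $R(u)\ge\inf_VR$ is closed. It contains $V$, so it contains $W$. Thus $R^*\ge\inf_VR$, and the reverse inequality is immediate. ∎
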